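\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\rmax}{r_{\mathrm{max}}}
\DeclareMathOperator{\spn}{sp}

\title{First-Step Analysis of the Maximum Expected Hitting Cost\\ and a Short Proof of the Regret Bound of \texttt{UCRL2}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Dai and Walter \cite{DW19} that the regret of \texttt{UCRL2} scales with the \emph{maximum expected hitting cost} (MEHC) of a Markov decision process. The bound on the span of optimistic values becomes a three-line induction. The regret analysis needs one martingale and one sum, with no separate count of episodes and no average reward theory for the extended MDP. The only result we quote is the Hoeffding--Azuma inequality, and the bound we obtain is slightly smaller than the original. The identity behind the induction also yields their second theorem, the factor-of-two limit on the effect of reward shaping, in a sharper form.
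\end{abstract}

\section{Introduction}
\label{sec:introduction}
In average reward reinforcement learning, a learner acts in an unknown Markov decision process (MDP) with $S$ states and $A$ actions, and is judged by its regret after $T$ steps. Jaksch, Ortner and Auer \cite{JOA10} bounded the regret of their algorithm \texttt{UCRL2} by $\tilde{O}(DS\sqrt{AT})$, where the diameter $D$ measures the \emph{time} needed to travel between states. The main theorem of Dai and Walter \cite[Theorem 1]{DW19} replaces $D$ by $\max\{1,\kappa\}$, where the maximum expected hitting cost $\kappa$ (MEHC, Definition~\ref{def:mehc}) measures the \emph{reward} lost on the way. They also show that reward shaping changes $\kappa$ by a factor of at most two when the optimal average reward is below the maximum reward \cite[Theorem 2]{DW19}.

Their proof of the regret bound has two parts. The first bounds the span of optimistic values by joining two policies at a hitting time, which may exceed the horizon or be infinite. The second is the entire regret analysis of \cite{JOA10}, invoked by citation. We replace both parts, for the same algorithm with the same confidence sets. Section~\ref{sec:results} states the results and explains the ideas, and Appendix~\ref{sec:proofs} contains the complete proofs.

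The simplification comes from two observations:
\begin{itemize}
  \item Adding the hitting cost to a Bellman backup cancels the reward (Equation~\ref{eq:key}). The span bound follows by induction (Lemma~\ref{lem:span}), and the shaping theorem follows by looking at a minimizer (Theorem~\ref{thm:shaping}). Neither argument asks whether a hitting time is finite.
  \item Give each step the weight $1/\sqrt{n}$, where $n$ counts the samples behind its confidence sets. The planning error, the estimation errors and the price of switching policies are all bounded by multiples of the total weight, so one sum controls them (Theorem~\ref{thm:regret}).
\end{itemize}

\subsection{Related work}
\label{sec:related}
Bounding a span by first travelling to the best state and then acting optimally is the method of \cite[equation (11)]{JOA10} and \cite[Theorem 4]{BT09}, which \cite{DW19} refine by keeping the rewards collected in transit (see also \cite{Dai23}). Fruit \cite{Fru19} independently developed essentially the same parameter as MEHC, under the name travel-budget, and also used it to bound optimistic spans. First-step analysis is classical. Agrawal and Jia \cite{AJ17} apply it to expected hitting times in order to bound the diameter of an extended MDP.

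Our regret proof keeps the outline of \cite{JOA10}: optimism, telescoping within episodes, and a sum of confidence widths (their Lemma 19, reproved below). Three other devices are known. Bounding the optimal gain by the largest increment of value iteration goes back to Odoni \cite{Odo69}. The $\ell_1$ deviation bound by a union over subsets is from \cite{WOS03}. A single confidence event for all episodes is standard in later analyses \cite[Chapter 38]{LS20}, \cite{FPL20}. Those analyses treat variants of \texttt{UCRL2} in communicating MDPs. They retain the optimal gain of the extended MDP and a logarithmic bound on the number of episodes, and we use neither.

Potential-based shaping and its telescoping property are due to Ng, Harada and Russell \cite{NHR99}. Getting the second half of Theorem~\ref{thm:shaping} by negating the potential is taken from \cite{DW19}.

\section{Results}
\label{sec:results}

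\subsection{Markov decision process and hitting costs}
\label{sec:setting}
Let $M=(\mathcal{S},\mathcal{A},p,r)$ be a finite MDP. At time $t=1,2,\ldots$, taking action $a_t$ in state $s_t$ produces a reward $r_t\in[0,\rmax]$ with mean $\bar r(s_t,a_t)$ and a next state $s_{t+1}$ with distribution $p(s_t,a_t)$. A \emph{policy} is a map $\pi:\mathcal{S}\to\mathcal{A}$. For functions $q,u$ on $\mathcal{S}$, we write $q\cdot u\coloneqq\sum_s q(s)u(s)$, with $0\cdot\infty=0$, and $\spn(u)\coloneqq\max u-\min u$.

\begin{defn}[Maximum expected hitting cost, \cite{DW19}]
\label{def:mehc}
Follow $\pi$ from $s_1=s$, and let $h\le\infty$ be the first time $t\ge1$ with $s_t=s'$. Set
$$ c_{\pi,s'}(s)\coloneqq\Exp\Bigl[\sum_{t<h}\bigl(\rmax-\bar r(s_t,a_t)\bigr)\Bigr]\in[0,\infty],
\qquad \kappa(M)\coloneqq\max_{s,s'}\min_\pi c_{\pi,s'}(s). $$
\end{defn}
Writing $r_t$ in place of its mean, as in \cite{DW19}, gives the same value, because $s_1,\ldots,s_t$ determine whether $t<h$.

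Fix $\pi$ and $s'$, and let $c=c_{\pi,s'}$. We have $c(s')=0$. For $s\ne s'$ and $a=\pi(s)$, conditioning on the first step gives $c(s)=\rmax-\bar r(s,a)+p(s,a)\cdot c$. Hence, for every $u:\mathcal{S}\to\mathbb{R}$,
\begin{equation}\label{eq:key}
  \bar r(s,a)+p(s,a)\cdot u+c(s)=\rmax+p(s,a)\cdot(u+c).
\end{equation}
We use this identity twice, each time to show that $u+c$ is smallest at the target $s'$. That is enough to bound a span, since by Definition~\ref{def:mehc},
\begin{equation}\label{eq:criterion}
  u+c_{\pi,s'}\ge u(s')\ \text{ for all }\pi,s'
  \quad\Longrightarrow\quad \spn(u)\le\kappa(M).
\end{equation}

\subsection{Average reward and regret}
\label{sec:regret}
The \emph{gain} of a policy from a given state is $\lim_{T\to\infty}\frac1T\Exp\bigl[\sum_{t=1}^T r_t\bigr]$. Let $\rho^*(M)$ be the largest gain over all policies and initial states. The \emph{regret} of an algorithm $\mathfrak{L}$ started at $s$ is
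$$ \Delta(M,\mathfrak{L},s,T)\coloneqq T\rho^*(M)-\sum_{t=1}^T r_t. $$

\subsection{Optimism, extended MDP, and \texttt{UCRL2}}
\label{sec:ofu}
An \emph{extended MDP} $M^+$ assigns to each pair $(s,a)$ a nonempty compact set $B(s,a)\subseteq[0,\rmax]$ of plausible mean rewards and a nonempty compact set $C(s,a)$ of plausible next-state distributions. We say that $M$ is in $M^+$ if $\bar r(s,a)\in B(s,a)$ and $p(s,a)\in C(s,a)$ for all pairs. The \emph{$i$-step optimal values} of $M^+$ are given by $u_0\coloneqq0$ and
\begin{equation}\label{eq:evi}
  u_{i+1}(s)\coloneqq\max\bigl\{r'+p'\cdot u_i : a\in\mathcal{A},\ r'\in B(s,a),\ p'\in C(s,a)\bigr\}.
\end{equation}

\begin{lem}[Span of optimistic values, \cite{DW19}]
\label{lem:span}
If $M$ is in $M^+$, then $\spn(u_i)\le\kappa(M)$ for all $i\ge0$.
\end{lem}

The reason is that, by \eqref{eq:key}, the inequality $u_i+c\ge u_i(s')$ survives each backup.

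For the rest of this subsection we rescale rewards so that $\rmax=1$, the normalization to which the constants in \cite{JOA10,DW19} refer. Fix $\delta\in(0,1)$ and put
$$ \alpha_t\coloneqq\sqrt{14\log\frac{2SAt}{\delta}},\qquad
   \beta_t\coloneqq\sqrt{14S\log\frac{2At}{\delta}},\qquad
   \gamma_t\coloneqq\sqrt{\frac58\,t\log\frac{8t}{\delta}}. $$
\texttt{UCRL2} \cite{JOA10} runs in episodes. For an episode starting at time $\tau$, let $N(s,a)$ count the earlier visits to $(s,a)$, let $n(s,a)\coloneqq\max\{1,N(s,a)\}$, and let $\hat r(s,a)$ and $\hat p(s,a)$ be the empirical estimates. Omitting the argument $(s,a)$, the plausible rewards $r'\in[0,1]$ and distributions $p'$ are those with\footnote{When $N=0$, the radii exceed $1$ and $2$ respectively, so everything is plausible and the estimates can be arbitrary.}
\begin{equation}\label{eq:sets}
  |r'-\hat r|\le\frac{\alpha_\tau}{2\sqrt n},\qquad \|p'-\hat p\|_1\le\frac{\beta_\tau}{\sqrt n}.
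\end{equation}
The algorithm iterates \eqref{eq:evi} until $\spn(u_{i+1}-u_i)<1/\sqrt\tau$, which always happens (Appendix~\ref{sec:termination}). It then plays the maximizing actions of that last iteration. The episode ends when the pair about to be played has already been played $n(s,a)$ times within the episode.

\begin{thm}[Regret of \texttt{UCRL2} in terms of MEHC]
\label{thm:regret}
Let $\kappa\coloneqq\kappa(M)$, and let $s$ be any initial state. With probability at least $1-\delta$, both of the following hold for all $T>1$:
\begin{align}
  \Delta(M,\texttt{UCRL2},s,T)&\le(1+\kappa)\gamma_T+\kappa+(\kappa\beta_T+\alpha_T+1)(\sqrt2+1)\sqrt{SAT},\label{eq:explicit}\\
  \Delta(M,\texttt{UCRL2},s,T)&\le32\max\{1,\kappa\}\,S\sqrt{AT\log(T/\delta)}.\label{eq:compact}
\end{align}
\end{thm}

Theorem 1 of \cite{DW19} gives two bounds on the regret. One is \eqref{eq:compact} with $34$ in place of $32$. The other is
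\begin{equation}\label{eq:original}
  (1+2\kappa)\gamma_T+\sqrt T+\kappa SA\log_2\frac{8T}{SA}+(\kappa\beta_T+\alpha_T+2)(\sqrt2+1)\sqrt{SAT}.
\end{equation}
Since $\gamma_T\ge1$, the bound \eqref{eq:explicit} implies \eqref{eq:original} whenever $T\ge SA/8$.\footnote{The bound \eqref{eq:original} needs some such restriction, although none is stated in \cite{DW19}. Its $\log_2$ term comes from an episode count that \cite{JOA10} prove for $T\ge SA$. If there are two states, every action swaps them, and all rewards are zero, then $\kappa=1$ and the regret is zero, yet \eqref{eq:original} is negative for $T=2$ and large $A$. Theorem~\ref{thm:regret} has no such restriction.}

The proof gives step $t$ the weight $w_t\coloneqq1/\sqrt{n(s_t,a_t)}$. Each change of policy costs at most $\kappa$. But an episode ends only after $n$ plays of some pair of weight $1/\sqrt n$, so every finished episode has weight at least one. Switching policies thus costs at most $\kappa$ per unit of weight, and the slack in the confidence radii covers this.

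\subsection{Potential-based reward shaping}
\label{sec:pbrs}
A potential $\varphi:\mathcal{S}\to\mathbb{R}$ defines an MDP $M^\varphi$ with the same transitions and with rewards $r^\varphi_t\coloneqq r_t-\varphi(s_t)+\varphi(s_{t+1})$ \cite{NHR99}. Their means are
$$ \bar r^\varphi(s,a)=\bar r(s,a)-\varphi(s)+p(s,a)\cdot\varphi. $$
Dai and Walter require the shaped rewards to stay in $[0,\rmax]$. We need only the upper bound, and only for the means.

\begin{thm}[MEHC under shaping]
\label{thm:shaping}
If $\kappa(M)<\infty$, $\rho^*(M)<\rmax$ and $\bar r^\varphi\le\rmax$, then
$$ |\kappa(M^\varphi)-\kappa(M)|\le\spn(\varphi)\le\min\{\kappa(M),\kappa(M^\varphi)\}. $$
In particular, $\frac12\kappa(M)\le\kappa(M^\varphi)\le2\kappa(M)$.
\end{thm}

The last assertion is Theorem 2 of \cite{DW19}, proved there by considering round trips. Here it holds because the potential obeys the same span bound as the optimistic values in Lemma~\ref{lem:span}.

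\section{Discussion}
\label{sec:discussion}
Several components of the proof in \cite{DW19,JOA10} turn out to be unnecessary. We do not join policies at a random time, and infinite hitting times need no separate treatment. We never define the gain of the extended MDP or of the optimistic policy, so the results relating these gains to the stopping rule are not needed. The logarithmic episode count \cite[Proposition 18]{JOA10} gives way to the inequality $n/\sqrt n\ge1$. Episodes with failing confidence sets get no separate analysis, and the reward noise and the transition noise form one martingale.

The saving is in Lemma~\ref{lem:span} and Theorem~\ref{thm:regret}. The original proof of the shaping theorem was already short. Ours has similar length, gives more, and avoids the claim that cost-minimizing policies reach their targets.

The weight argument has a limit. It shows only that there are $O(\sqrt{SAT})$ episodes. This suffices for Theorem~\ref{thm:regret}, but it does not replace the logarithmic count when one wants to bound the running time of the algorithm.

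\appendix
\section{Detailed proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:span}}

\begin{proof}
We have $u_1\le u_0+\rmax$. The backup \eqref{eq:evi} is monotone and commutes with adding constants, so $u_{i+1}\le u_i+\rmax$ for all $i$.

Fix $\pi$ and $s'$, and let $c=c_{\pi,s'}$. By \eqref{eq:criterion}, it suffices to show $u_i+c\ge u_i(s')$. This is clear for $i=0$, and it always holds at the state $s'$. If it holds for $i$, then for $s\ne s'$,
\begin{align*}
  u_{i+1}(s)+c(s)&\ge\rmax+p(s,\pi(s))\cdot(u_i+c) &&\text{by \eqref{eq:key}, as $M$ is in $M^+$}\\
  &\ge\rmax+u_i(s') &&\text{by induction}\\
  &\ge u_{i+1}(s'). &&\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

We use the Hoeffding--Azuma inequality in the following form \cite[Lemma A.7]{CL06}. If $X_1,\ldots,X_m$ are martingale differences, and each lies in an interval of length $b$ determined by the past, then for $x>0$,
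\begin{equation}\label{eq:azuma}
  \Pr\bigl[X_1+\cdots+X_m>bx\bigr]\le e^{-2x^2/m}.
\end{equation}

\begin{proof}
We may assume $\kappa<\infty$. Write $\Delta$ for the regret and $\rho^*$ for $\rho^*(M)$.

\medskip\noindent\textbf{The confidence event.}
For each pair, draw an i.i.d.\ sequence of outcomes (reward, next state) in advance, and reveal one per visit. Let $E$ be the event that, for every pair and every $N\ge1$, the estimates from the first $N$ outcomes satisfy
$$ |\hat r-\bar r|\le\frac{\alpha_{N+1}}{2\sqrt N},\qquad \|\hat p-p\|_1\le\frac{\beta_{N+1}}{2\sqrt N}. $$
Put $j=N+1$. By \eqref{eq:azuma}, the first condition fails for some pair with probability at most $2SA\,(\delta/(2SAj))^7\le\delta j^{-7}$. The second cannot fail if $S=1$. For $S\ge2$, use $\|\hat p-p\|_1=2\max_{Y\subseteq\mathcal{S}}(\hat p(Y)-p(Y))$ and apply \eqref{eq:azuma} to each $Y$. Since $S\le2^{3S/4}$, the second condition fails for some pair with probability at most $SA\,2^S(\delta/(2Aj))^{7S/4}\le\delta j^{-7/2}$. Summing over $j\ge2$, we find that $E$ fails with probability at most $(\frac16+\frac25)\delta<\frac23\delta$.

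An episode starting at $\tau$ has $N+1\le\tau$. So on $E$, the MDP $M$ is in $M^+$ in every episode, and by \eqref{eq:sets} all plausible $r',p'$ satisfy
\begin{equation}\label{eq:errors}
  |r'-\bar r|\le\frac{\alpha_\tau}{\sqrt n},\qquad \|p'-p\|_1\le\frac{3\beta_\tau}{2\sqrt n}.
\end{equation}
For unvisited pairs these claims are trivial.

\medskip\noindent\textbf{One step.}
Assume $E$. Consider a time $t\le T$ in an episode that starts at $\tau$ and whose value iteration stops at $i$. Put $u\coloneqq u_i$, $g\coloneqq\max(u_{i+1}-u_i)$ and $w_t\coloneqq1/\sqrt{n(s_t,a_t)}\ge1/\sqrt\tau$.

Since $M$ is in $M^+$, every pair satisfies $\bar r(s,a)+p(s,a)\cdot u-u(s)\le g$. Averaging along the trajectory of any policy gives $\rho^*\le g$. Let $(a_t,r',p')$ attain $u_{i+1}(s_t)$ in \eqref{eq:evi}. By the stopping rule,
$$ \rho^*\le g\le r'+p'\cdot u-u(s_t)+w_t. $$
Now replace $r',p'$ by the true values $\bar r,p$ at $(s_t,a_t)$. Since $(p'-p)\cdot u\le\frac12\|p'-p\|_1\spn(u)$, Lemma~\ref{lem:span} and \eqref{eq:errors} give
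\begin{equation}\label{eq:step}
  \rho^*-r_t\le\bigl(\tfrac34\kappa\beta_T+\alpha_T+1\bigr)w_t+\bigl[u(s_{t+1})-u(s_t)\bigr]+X_t,
\end{equation}
where $X_t\coloneqq\bar r+p\cdot u-r_t-u(s_{t+1})$.

\medskip\noindent\textbf{One sum.}
Let $W\coloneqq\sum_{t\le T}w_t$. The brackets in \eqref{eq:step} telescope to at most $\kappa$ per episode. Every episode but the last contains $n$ plays of some pair of weight $1/\sqrt n$, so its weight is at least one. The brackets therefore total at most $\kappa(W+1)$. As $\beta_T\ge\sqrt{14\log4}>4$, we have $\frac34\beta_T+1\le\beta_T$, and so on $E$,
\begin{equation}\label{eq:sum}
  \Delta\le(\kappa\beta_T+\alpha_T+1)W+\kappa+\sum_{t\le T}X_t.
\end{equation}
Suppose a pair with $N$ earlier visits is played $v$ times in an episode, counting only times up to $T$. Since $N,v\le n$, these plays have total weight
$$ \frac v{\sqrt n}=\frac{\sqrt{N+v}+\sqrt N}{\sqrt n}\,\bigl(\sqrt{N+v}-\sqrt N\bigr)\le(\sqrt2+1)\bigl(\sqrt{N+v}-\sqrt N\bigr). $$
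Telescoping over episodes, and then applying Cauchy--Schwarz over the $SA$ pairs, gives $W\le(\sqrt2+1)\sqrt{SAT}$.

\medskip\noindent\textbf{One martingale.}
Without assuming $E$, define $X_t$ by the formula above if the current $u$ has $\spn(u)\le\kappa$, and let $X_t\coloneqq0$ otherwise. This changes nothing on $E$. The history up to $(s_t,a_t)$ determines $u$, so the $X_t$ are martingale differences to which \eqref{eq:azuma} applies with $b=1+\kappa$. The probability that $\sum_{t\le T}X_t>(1+\kappa)\gamma_T$ for some $T\ge2$ is thus at most
$$ \sum_{T\ge2}\Bigl(\frac{\delta}{8T}\Bigr)^{5/4}\le4\cdot8^{-5/4}\,\delta<\frac\delta3. $$
Hence, with probability at least $1-\delta$, \eqref{eq:sum} yields \eqref{eq:explicit} for all $T>1$.

\medskip\noindent\textbf{The constant.}
Let $\ell\coloneqq\log(T/\delta)\ge\log2$ and $U\coloneqq\max\{1,\kappa\}S\sqrt{AT\ell}$. If $T\le32U$, then \eqref{eq:compact} follows from $\Delta\le T$. Otherwise $T>32^2S^2A\ell>8SA$, so $\ell\ge1$ and the logarithms in $\alpha_T,\beta_T,\gamma_T$ are at most $2\ell$. Then \eqref{eq:explicit} gives
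\[ \Delta\le\Bigl(\sqrt5+1+(2\sqrt{28}+1)(\sqrt2+1)\Bigr)U<32U. \qedhere \]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shaping}}

\begin{proof}
By telescoping, shaping changes the total reward of any finite path by at most $\spn(\varphi)$. Hence $\rho^*(M^\varphi)=\rho^*(M)<\rmax$. Apply the same fact to the steps $t<\min\{h,m\}$, take expectations, and let $m\to\infty$. Monotone convergence gives $|\kappa(M^\varphi)-\kappa(M)|\le\spn(\varphi)$.

Fix $\pi$ and $s'$. Let $Z$ be the set of minimizers of $f\coloneqq\varphi+c_{\pi,s'}$; the minimum is finite because $f(s')=\varphi(s')$. Suppose $s'\notin Z$. For $s\in Z$ and $a=\pi(s)$, identity \eqref{eq:key} with $u=\varphi$ reads
$$ \bar r^\varphi(s,a)+f(s)=\rmax+p(s,a)\cdot f. $$
As $\bar r^\varphi(s,a)\le\rmax$ and $f(s)\le p(s,a)\cdot f$, both are equalities. So $\pi$ never leaves $Z$ and earns mean shaped reward $\rmax$ at each step there, contradicting $\rho^*(M^\varphi)<\rmax$. Thus $s'\in Z$, and \eqref{eq:criterion} gives $\spn(\varphi)\le\kappa(M)$. The same argument for $M^\varphi$ with the potential $-\varphi$ gives $\spn(\varphi)\le\kappa(M^\varphi)$.
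\end{proof}

\subsection{Termination of extended value iteration}
\label{sec:termination}

The stopping rule of \texttt{UCRL2} is met after finitely many iterations. This is needed only for the algorithm to be well defined, and it is known from \cite[Theorem 7]{JOA10}. We include a direct argument so that nothing is left to that theorem.

\begin{proof}
For each pair let $\theta\coloneqq\min\{1,\beta_\tau/(2\sqrt n)\}$, and let $\eta>0$ be the least of these numbers. A distribution $p'$ is plausible exactly when $\min\{p',\hat p\}$ has mass at least $1-\theta$. Equivalently, $p'=q+\theta\nu$, where $\nu$ is any distribution and $0\le q\le\hat p$ has mass $1-\theta$. Therefore
$$ \max_{p'}\,p'\cdot u=\eta\max u+\bigl[(\theta-\eta)\max u+\max_q\,q\cdot u\bigr]. $$
So the backup \eqref{eq:evi} has the form $u\mapsto\eta\max u+G(u)$, where $G$ is monotone and $G(u+x)=G(u)+(1-\eta)x$ for constants $x$. These two properties give $\spn(G(u)-G(v))\le(1-\eta)\spn(u-v)$. The term $\eta\max u$ is the same at every state and does not affect spans. Hence $\spn(u_{i+1}-u_i)\le(1-\eta)^i\to0$.
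\end{proof}

\end{document}
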